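# The Horizon of Diffusion Archaeology: Prior-Free History Reconstruction for Gradual SEIRS Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the past of a diffusion can be recovered from one snapshot when nothing is known about how it began? We study this question for SEIRS-type models with a known network and known transition probabilities. We assume that the dynamics are *gradual*: at each node, the total incoming, outgoing and endogenous transition probabilities per step are at most $\varepsilon$, where $\varepsilon$ is below a small absolute constant. For every initial condition, one complete snapshot then determines the epidemic curve of any set of $n$ nodes, with vanishing relative-to-$n$ error, for $\Omega(\varepsilon^{-1}\log\log n)$ steps into the past. Over the same period, individual states can be reconstructed almost as accurately as by the best rule in a given class of stable rules, chosen with knowledge of the hidden history. For bounded degrees, this covers all rules determined by a bounded-radius view, and the algorithm takes polynomial time. The order of the horizon is optimal. On some SI networks of polylogarithmic degree, after $O(\varepsilon^{-1}\log\log n)$ steps no method can tell whether almost nobody or almost everybody was initially infected. Both bounds on the horizon extend to continuous time with bounded total rates. Some condition on the step is necessary, since transmission probabilities above $1/2$ can prevent recovery even one step back.

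**Keywords:** Diffusion History Reconstruction; SEIRS Dynamics; Cluster Expansion; Universal Denoising; Lower Bounds

## 1. Introduction

An outbreak is usually examined only after it has been spreading for some time. The investigator sees the current state of each node and wants to know how large the outbreak was earlier, how fast it grew, and who was infected when. The initial spreaders, their number and the starting time are all unknown.

Sefer and Kingsford (2016) posed this *diffusion history reconstruction* problem for discrete-time SEIRS-type models. Their experiments suggest that histories, and features such as speed and acceleration, can be inferred from very few snapshots. Their guarantees concern the likelihood attained in local optimization steps. They do not bound the distance to the true history, or say how far back reconstruction is possible.

Other approaches use a model of the initial condition. Source detection in the sense of Shah and Zaman (2011) assumes a single spreader. Belief propagation (Altarelli et al., 2014) uses independently chosen spreaders, and Ghio et al. (2023) study its optimality on random graphs by methods of statistical physics. *DITTO* (Qiu et al., 2023) estimates the transition probabilities but takes the initial distribution as input. The mean-field method of Göktürk (2026) is given the number of initial spreaders. We know of no earlier consistency theorem for history reconstruction that allows general networks and arbitrary initial conditions.

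We prove such a theorem for known, gradual dynamics, together with a matching limit on its reach. Our algorithm, *Rewind*, inverts the transition matrix on small subnetworks and combines the results by inclusion–exclusion. The subnetworks grow geometrically as it moves back in time. Write $\varepsilon$ for the per-step bound in (2) below, so that a lag of $\ell$ steps has duration $\tau=\varepsilon\ell$. The results are as follows, where $\varepsilon_0$ is a small absolute constant.

- **Epidemic curves.** For $\varepsilon\le\varepsilon_0$, the fraction of any $n$ given nodes that were in each state $\ell$ steps ago can be estimated with error $O(n^{-\theta})$, where $\theta=e^{-O(1+\tau)}$. Reinfection is allowed (Theorem 5.3).
- **Individual states.** Under the same condition, the true accuracy of any stable reconstruction rule can be estimated from the snapshot alone. One can therefore compete with the best of $\exp(n^{1/5})$ such rules, without a prior or training data (Theorem 5.4). On lattices this attains, at each fixed lag, the Bayes accuracy for every translation-invariant prior (Corollary 5.5).
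- **The horizon.** These errors vanish for $\tau$ up to a constant times $\log\log n$. On some networks of polylogarithmic degree, both tasks are impossible for $\tau\ge400\log\log n$ (Theorem 6.1). In the worst case, the population needed to see back a time $\tau$ is thus doubly exponential in $\tau$.
- **Coarse steps.** The guarantee for epidemic curves fails at lag one for every $\varepsilon\in(1/2,1)$ (Theorem 6.2).

Several ideas come from elsewhere. Competing with the best rule in hindsight is the compound decision approach of Robbins (1951). Its closest form is the universal denoiser of Weissman et al. (2005), which inverts a known memoryless channel; Zhang and Weissman (2005) treat noise with memory. Our channel is an interacting process, and the work lies in constructing an approximate inverse of controlled size. For this we use linked-cluster inclusion–exclusion (Rigol et al., 2006) and a scale of norms in the manner of Ovsyannikov (1965). Related devices are the short-time expansions of Holley and Stroock (1976) and the signed inversion of noise of Temme et al. (2017). The lower bound uses moment matching (Polyanskiy et al., 2017; Wu and Yang, 2019), Markov's polynomial inequality as in Nisan and Szegedy (1994), and a discrete-time form of the Poisson representation of Gardiner and Chaturvedi (1977).

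## 2. Gradual SEIRS Dynamics

Let $V$ be a finite set of nodes, with states in $\Sigma\subseteq\{\mathsf S,\mathsf E,\mathsf I,\mathsf R\}$. In one step, an infected node $u$ transmits to a susceptible node $v$ with probability $p_{uv}$, and $p_{vv}=0$. Degrees and connectivity refer to the graph that joins $u$ and $v$ when $p_{uv}+p_{vu}>0$.

The endogenous transitions of $v$ form a stochastic matrix $Q_v$ on $\Sigma$ with $Q_v(\mathsf S,\mathsf S)=1$. Let $\mathsf S^+\in\{\mathsf E,\mathsf I\}$ be the state entered upon transmission. Let $T$ be the matrix with $T(\mathsf S,\mathsf S^+)=1$, $T(\mathsf S,\mathsf S)=-1$ and zeros elsewhere. The snapshots $X_0,X_1,\ldots\in\Sigma^V$ form a Markov chain with transition matrix

$$P(x,y)=\prod_v K_v(x)(x_v,y_v),\qquad K_v(x)=Q_v+\Big(1-\prod_u\big(1-p_{uv}\mathbf 1[x_u=\mathsf I]\big)\Big)T. \tag{1}$$

This includes the non-uniform SI, SIS, SIR, SIRS, SEIR, SEIS and SEIRS models. The dynamics are *$\varepsilon$-gradual* if, for all $v$ and $a$,

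$$\sum_u p_{uv}\le\varepsilon,\qquad \sum_w p_{vw}\le\varepsilon,\qquad 1-Q_v(a,a)\le\varepsilon. \tag{2}$$

No bound on the degrees is implied. The continuous-time analogue requires the three corresponding total rates to be at most $1$, which fixes the unit of time.

| Symbol | Meaning |
|---|---|
| $U$, $n$ | set of nodes whose history is wanted, and its size |
| $\ell$, $\tau=\varepsilon\ell$ | lag in steps, and its duration |
| $P_D$ | matrix (1) for the subnetwork induced on $D$, acting as the identity outside $D$ |
| $\lVert\cdot\rVert$ | largest absolute row sum of a matrix |
| $e^{ac}$ | matrix on $\Sigma$ whose only nonzero entry is a $1$ at $(a,c)$ |
| $\delta_x$ | point mass at $x$, as a row vector |
| $\mathrm{osc}_wF$ | largest change in $F$ when only the state of $w$ changes |

**Table 1.** Notation. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3. Prior-Free History Reconstruction Problem

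Many histories lead to the same snapshot, so individual states cannot be recovered exactly. We measure a reconstruction against a class of competitors.

A family $(\varphi_v)_{v\in U}$ of functions $\Sigma^V\to[0,1]$ is *stable* if all row and column sums of the matrix $(\mathrm{osc}_w\varphi_v)_{v,w}$ are at most $n^{1/8}$. A *rule* assigns to each $v\in U$ and each snapshot $y$ a probability vector $(\varphi^a_v(y))_{a\in\Sigma}$, which is its guess for the past state of $v$. A rule is stable if each family $(\varphi_v^a)_v$ is stable. Its accuracy is

$$\mathrm{acc}(\varphi)=\frac1n\sum_{v\in U}\sum_a\mathbf 1[X_{t-\ell}(v)=a]\,\varphi_v^a(X_t).$$

For bounded degrees and large $n$, every rule that reads a bounded-radius neighborhood of $v$ is stable. Examples are belief propagation with a bounded number of rounds and graph neural networks of bounded depth.

**Problem 1.** The input consists of the transition probabilities, a set $U$ of $n$ nodes, a lag $\ell\ge1$ and the snapshot $X_t$. The initial state $X_0$ and the time $t\ge\ell$ are arbitrary and unknown. The tasks are:

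(a) to estimate the fraction of $U$ in each state at time $t-\ell$;

(b) given a class $\mathcal F$ of rules, fixed before the snapshot is seen, to select one whose accuracy is nearly the largest in $\mathcal F$.

Maximizing the likelihood one step at a time does not solve this problem for gradual dynamics. If $x$ and $y$ differ at $d$ nodes, then $P(x,y)/P(y,y)\le(\varepsilon/(1-\varepsilon)^2)^d$. Indeed, each changed node contributes a factor of at most $\varepsilon/(1-\varepsilon)$ itself, and at most $1/(1-\varepsilon)$ through its successors. For $\varepsilon\le1/3$, the most likely predecessor of a snapshot is therefore the snapshot itself.

## 4. Reversing Diffusion by Cluster Expansion (*Rewind*)

Let $\Pi_v^a$ be the diagonal matrix with entries $\mathbf 1[x_v=a]$. If $P^\ell A=\Pi_v^aP^\ell$, then for every function $\varphi$ and starting state $x$,

$$\mathbb E_x\big[(A\varphi)(X_\ell)\big]=\mathbf 1[x_v=a]\,\mathbb E_x\big[\varphi(X_\ell)\big].$$

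The left side is the mean of an observable quantity, whereas the right side involves the hidden state. We construct an approximate solution $A$ that is small and local enough for averages over $v$ to concentrate.

### 4.1. Expansions and their norms

An *expansion* is a family $A=(A_C)_{C\subseteq V}$ of matrices, where $A_C$ acts only on the coordinates in $C$. Its value on a subnetwork $D$ is $A[D]=\sum_{C\subseteq D}A_C$. Conversely, any family of matrices $A[D]$, each acting only on the coordinates in $D$, determines an expansion by

$$A_C=\sum_{D\subseteq C}(-1)^{|C\setminus D|}A[D]. \tag{3}$$

Products are defined by $(AA')[D]=A[D]A'[D]$, so that $(AA')_C=\sum_{C_1\cup C_2=C}A_{C_1}A'_{C_2}$. For a matrix $m$ on $\Sigma$, let $m_u$ be the expansion whose only term is $m$ acting on coordinate $u$, placed at $C=\{u\}$.

When all $P_D$ are invertible, one backward step is the linear and multiplicative map

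$$(\alpha A)[D]=P_D^{-1}A[D]P_D.$$

Let $|A_C|$ be the infimum of $\sum_i\prod_{u\in C}\|m_{i,u}\|$ over all representations $A_C=\sum_i\bigotimes_{u\in C}m_{i,u}$. Then $\|A_C\|\le|A_C|$. To keep track of where the terms lie, fix positive numbers $(b_u)_{u\in V}$ with

$$\sum_v(p_{uv}+p_{vu})\,b_v\le4\varepsilon b_u\quad\text{for all }u. \tag{4}$$

For $z\ge1$ and $\lambda>0$, put

$$\omega_\lambda(C)=\max\big(\{1\}\cup\{b_u/\lambda:u\in C\}\big),\qquad \|A\|_{z,\lambda}=\sum_Cz^{|C|}\,\omega_\lambda(C)\,|A_C|.$$

These norms are submultiplicative, because $\omega_\lambda(C_1\cup C_2)\le\omega_\lambda(C_1)\omega_\lambda(C_2)$. They also satisfy

$$\|A\|_{z,\lambda}\le\max(1,\lambda'/\lambda)\,\|A\|_{z,\lambda'}. \tag{5}$$

### 4.2. The cost of one backward step

**Theorem 4.1.** *There are absolute constants $c_0\ge2$ and $0<\varepsilon_0\le1/(2c_0)$ with the following property. If the dynamics are $\varepsilon$-gradual with $\varepsilon\le\varepsilon_0$, then every $P_D$ is invertible, and*

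$$\|\alpha A\|_{z,\lambda}\le\|A\|_{z+c_0\varepsilon,\lambda}$$

*for all expansions $A$, all $z\in[2,4]$, all $\lambda>0$ and all $b$ satisfying (4).*

*Proof.* Fix $z$ and $b$. When all $P_D$ are invertible, define

$$\beta=\max\{\|\alpha(m_u)\|_{z,b_u}:u\in V,\ \|m\|\le1\}.$$

In Steps 1–3 we assume invertibility and $\beta\le5$, and deduce that $\beta\le z+c_0\varepsilon$. Step 4 removes the assumptions.

*Step 1: matrices that depend on the previous snapshot.* Introduce variables $\iota_v$ that commute with everything and satisfy $\iota_v^2=\iota_v$. Write $\iota_F=\prod_{v\in F}\iota_v$. Consider polynomials $G=\sum_F\iota_FG_F$ whose coefficients $G_F=(G_{F,C})_C$ are expansions, with the norm

$$N_\lambda(G)=\sum_{F,C}5^{|F|}z^{|C|}\,\omega_\lambda(F\cup C)\,|G_{F,C}|.$$

This norm is submultiplicative and satisfies (5). Let $G(x,D)$ be the matrix obtained by setting $\iota_v=\mathbf 1[v\in D,\ x_v=\mathsf I]$ and evaluating the coefficients on $D$. This evaluation respects sums and products.

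Put $\Pi_F=\prod_{v\in F}e_v^{\mathsf{II}}$, and define the expansion $G^\sharp=\sum_F\alpha(\Pi_F)G_F$. Since $P_D\,\alpha(\Pi_F)[D]=\Pi_F[D]P_D$,

$$\delta_xP_D\,G^\sharp[D]=\delta_xP_D\,G(x,D). \tag{6}$$

Moreover,

$$\|G^\sharp\|_{z,\lambda}\le N_\lambda(G). \tag{7}$$

To check (7) for the term $(F,C)$, let $\lambda'=\lambda\,\omega_\lambda(F\cup C)$. Then $\lambda'\ge b_v$ for all $v\in F\cup C$. In the norm $\|\cdot\|_{z,\lambda'}$, each factor $\alpha(e_v^{\mathsf{II}})$ is at most $\beta\le5$, and $G_{F,C}$ contributes $z^{|C|}|G_{F,C}|$. Now apply (5).

*Step 2: a formula for $\alpha(m_u)$.* Define

$$\mathbf K_w=1+(Q_w-\mathrm{Id})_w+\Big(1-\prod_v(1-p_{vw}\iota_v)\Big)T_w.$$

For $w\in D$, the value $\mathbf K_w(x,D)$ is the kernel of $w$ in the subnetwork $D$. For $w\notin D$ it is the identity. By (2) and (4), $\sum_vp_{vw}(1+b_v/b_w)\le5\varepsilon$. Hence

$$N_{b_w}(\mathbf K_w-1)\le8\varepsilon+8(e^{25\varepsilon}-1)=O(\varepsilon).$$

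For small $\varepsilon_0$, the Neumann series gives an inverse with $N_{b_w}(\mathbf K_w^{-1}-1)=O(\varepsilon)$.

Fix $u$ and $m$ with $\|m\|\le1$. For $w\ne u$, let $\mathbf K_w^a$ be $\mathbf K_w$ with $\iota_u$ replaced by the constant $\mathbf 1[a=\mathsf I]$. It obeys the same two bounds. Set

$$G=\sum_{a,c\in\Sigma}m(a,c)\;\mathbf K_u^{-1}e_u^{ac}\,\mathbf K_u\prod_{w\ne u}(\mathbf K_w^a)^{-1}\mathbf K_w^c. \tag{8}$$

We claim that $\delta_xP_D\,G(x,D)=\delta_x\,m_u[D]P_D$. Both sides vanish if $u\notin D$. Otherwise, $\delta_xP_D$ is a product distribution, and we can follow each coordinate.

At $u$, the first three factors in (8) turn $\delta_{x_u}K_u$ into $\mathbf 1[a=x_u]\,\delta_cK_u$. So only $a=x_u$ contributes. For this $a$, the factor at $w$ cancels the kernel of $w$ under $x$ and replaces it by the kernel under $x^{u\to c}$, the snapshot with $u$ reset to $c$. The kernel of $u$ does not depend on $x_u$. The result is $\sum_cm(x_u,c)\,\delta_{x^{u\to c}}P_D$, as claimed. By (6), $\alpha(m_u)=G^\sharp$.

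*Step 3: the size of $G$.* The difference $\mathbf K_w^c-\mathbf K_w^a$ is either zero or $\pm p_{uw}\prod_{v\ne u}(1-p_{vw}\iota_v)\,T_w$. Thus $N_{b_w}((\mathbf K_w^a)^{-1}\mathbf K_w^c-1)=O(p_{uw})$. By (5), (2) and (4),

$$\sum_{w\ne u}N_{b_u}\big((\mathbf K_w^a)^{-1}\mathbf K_w^c-1\big)=O\Big(\sum_wp_{uw}(1+b_w/b_u)\Big)=O(\varepsilon).$$

So the product over $w$ in (8) is within $O(\varepsilon)$ of $1$ in the norm $N_{b_u}$, as are $\mathbf K_u$ and $\mathbf K_u^{-1}$. Since $\sum_{a,c}|m(a,c)|\le4$, we get $N_{b_u}(G-m_u)\le c_0\varepsilon$ for an absolute constant $c_0\ge2$. By (7), $\beta\le z+c_0\varepsilon$. This is at most $4.5$ once $\varepsilon_0\le1/(2c_0)$.

*Step 4: continuity.* Replace $p$ by $sp$ and $Q_v$ by $\mathrm{Id}+s(Q_v-\mathrm{Id})$, for $s\in[0,1]$. Conditions (2) and (4) persist. Consider the set of $s$ for which all $P_D$ are invertible and $\beta\le5$. It contains $0$, where $\beta=z$. It is open in $[0,1]$, since on it $\beta\le4.5$, and $\beta$ is continuous wherever it is defined.

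The set is also closed. For a function $f$ of the coordinates in $D$, the matrix $\mathrm{diag}(f)$ is a sum of products of one-node matrices, and $P_D^{-1}f=P_D^{-1}\mathrm{diag}(f)P_D\mathbf 1$. Hence $\beta\le5$ bounds $\|P_D^{-1}\|$ independently of $s$, and invertibility passes to limits. The set is therefore all of $[0,1]$.

Finally, take a term $\bigotimes_{u\in C}m^{(u)}$ placed at $C$. It is the product of the expansions $(m^{(u)})_u$. By multiplicativity of $\alpha$ and (5) with $\lambda'=\lambda\,\omega_\lambda(C)$, its image has norm at most $\omega_\lambda(C)(z+c_0\varepsilon)^{|C|}\prod_u\|m^{(u)}\|$. Summing over terms and taking the infimum over representations proves the theorem. □

### 4.3. Iterating with growing clusters

For the rest of Sections 4 and 5, the dynamics are $\varepsilon$-gradual with $\varepsilon\le\varepsilon_0$. Let $B=\lfloor2/(c_0\varepsilon)\rfloor$. Repeated use of Theorem 4.1 gives

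$$\|\alpha^iA\|_{2,\lambda}\le\|A\|_{4,\lambda}\qquad(i\le B). \tag{9}$$

Split the lag as $\ell=\ell_1+\dots+\ell_J$, with $\ell_j\le B$ and $J=\lceil\ell/B\rceil$. Then $\tau\le J\le c_0\tau+1$.

**Algorithm 1** *Rewind*$(v,a,\ell,k)$, with integer precision $k\ge1$

1. Set $A\leftarrow e_v^{aa}$.
2. For $j=1,\dots,J$: set $A\leftarrow\alpha^{\ell_j}A$, keeping only the terms with $|C|\le3^{j-1}k$.
3. Return the matrix $A_v^a=\sum_CA_C$.

To describe the locality of the output, let $W=(p+p^{\mathsf T})/(2\varepsilon)$ and $\Gamma=\sum_{r\ge0}2^{-r}W^r$. The matrix $\Gamma$ is nonnegative and symmetric, with row sums at most $2$.

**Theorem 4.2.** *Let $M=4\cdot2^{k(3^J-1)/2}$. The output of Algorithm 1 satisfies*

$$\|P^\ell A_v^a-\Pi_v^aP^\ell\|\le4\cdot2^{-k},\qquad\sum_C\|A_C\|\le M,\qquad\sum_{C\ni w}\|A_C\|\le M\,\Gamma(v,w)\quad(w\in V).$$

*If all degrees are at most $\Delta\ge2$, it can be computed in $\ell\,\Delta^{O(3^Jk)}$ arithmetic operations.*

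*Proof.* Let $A^{(j)}$ be the expansion after round $j$, and let $M_j=4\cdot2^{k(3^j-1)/2}$. We show by induction that $\|A^{(j)}\|_{4,b_v}\le M_j$. This holds for $j=0$.

In round $j$, the expansion before truncation has $\|\cdot\|_{2,b_v}$-norm at most $M_{j-1}$, by (9). The retained terms therefore have $\|\cdot\|_{4,b_v}$-norm at most $2^{3^{j-1}k}M_{j-1}=M_j$. The discarded terms sum to a matrix of norm at most

$$2^{-3^{j-1}k-1}M_{j-1}=2\cdot2^{-k(3^{j-1}+1)/2}\le2\cdot2^{-kj}.$$

Since $\|P\|=1$, it follows that $\|P^{\ell_j}A^{(j)}[V]-A^{(j-1)}[V]P^{\ell_j}\|\le2\cdot2^{-kj}$. Multiply this difference on the left by $P^{\ell_1+\dots+\ell_{j-1}}$ and on the right by $P^{\ell_{j+1}+\dots+\ell_J}$, and sum over $j$. The sum telescopes and gives the first bound. The second bound follows from $M_J=M$, taking $b\equiv1$.

The algorithm does not depend on $b$, so for the third bound we may take $b_u=\Gamma(u,w)+\kappa$ with $\kappa>0$. This satisfies (4), because $W\Gamma\le2\Gamma$ entrywise and $W$ has row sums at most $1$. As $b_w\ge1$, every $C\ni w$ has $\omega_{b_v}(C)\ge1/(\Gamma(v,w)+\kappa)$. Let $\kappa\to0$.

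For the running time, let $D_v$ be the component of $v$ in $D$, taken to be empty if $v\notin D$. Suppose all terms of $A$ lie on connected sets containing $v$. Then $A[D]=A[D_v]$. Since $P_D$ factors over components, also $(\alpha A)[D]=(\alpha A)[D_v]$. If $C\ne C_v$, toggling a node of $C\setminus C_v$ cancels the terms of (3) in pairs. So $\alpha A$ again lies on connected sets containing $v$.

There are $\Delta^{O(K)}$ such sets of size at most $K$. By (3), each retained term is computed from at most $2^K$ matrices of order at most $4^K$. Take $K=3^{J-1}k$. □

## 5. Reconstruction from One Snapshot (*Rewind-curve*, *Rewind-select*)

### 5.1. Joint statistics of the past and the present

**Lemma 5.1.** *If $\mathrm{osc}_wF\le d_w$ for all $w$, and $0<\lambda\le e^{-\tau}/\|d\|_\infty$, then for every $x$ and every $\eta>0$,*

$$\Pr\nolimits_x\big(|F(X_\ell)-\mathbb E_xF(X_\ell)|>\eta\big)\le2\exp\big(-\lambda\eta+\lambda^2\tau e^{2\tau}\|d\|_1\|d\|_\infty\big).$$

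*Proof.* Changing $x_w$ changes the next-step law of a node $v\ne w$ by at most $p_{wv}$ in total variation. So $\mathrm{osc}_w(PF)\le d_w+\sum_vp_{wv}d_v$, and the oscillations of $P^iF$ are bounded by $d^{(i)}=(\mathrm{Id}+p)^id$. By (2), for $i\le\ell$ the $1$-norm and $\infty$-norm of $d^{(i)}$ are at most $e^\tau$ times those of $d$.

Reveal the updates step by step, and within each step node by node. In the Doob martingale of $F(X_\ell)$, the increment for node $w$ at step $j$ has range at most $d_w^{(\ell-j)}$. The node keeps its state with probability at least $1-\varepsilon$, so the conditional variance is at most $\varepsilon(d_w^{(\ell-j)})^2$. These variances sum to at most $\tau e^{2\tau}\|d\|_1\|d\|_\infty$. Now use $e^s\le1+s+s^2$ for $|s|\le1$, and the exponential Markov inequality. □

Set

$$\theta=\tfrac14\,3^{-J}\ \ge\ \tfrac1{12}\,3^{-c_0\tau},\qquad k=\lfloor\theta\log_2n\rfloor.$$

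Let $A_v^a$ be the output of *Rewind* with this precision, or $0$ if $k=0$. All clusters used have at most $\frac1{12}\log_2n$ nodes. For bounded degrees, the computation is therefore polynomial in $n$ and $\ell$.

**Theorem 5.2.** *Let the dynamics be $\varepsilon$-gradual with $\varepsilon\le\varepsilon_0$, and let $n$ exceed an absolute constant. For every initial state, every $t\ge\ell$, every $a\in\Sigma$ and every stable family $(\varphi_v)_{v\in U}$,*

$$\Big|\frac1n\sum_{v\in U}(A_v^a\varphi_v)(X_t)-\frac1n\sum_{v\in U}\mathbf 1[X_{t-\ell}(v)=a]\,\varphi_v(X_t)\Big|\le9n^{-\theta}$$

*with probability at least $1-2\exp(-n^{1/4}/2)$.*

*Proof.* If $k=0$, then $9n^{-\theta}>1$ and the claim is trivial. Otherwise $e^\tau\le3^J\le\log_2n$ and $M\le4n^{1/8}$.

Condition on $X_{t-\ell}=x$, and let $F(X_t)$ be the expression inside the absolute value. By Theorem 4.2, its mean has absolute value at most $4\cdot2^{-k}\le8n^{-\theta}$.

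If $w\notin C$, then $\mathrm{osc}_w(A_C\varphi_v)\le\|A_C\|\,\mathrm{osc}_w\varphi_v$. If $w\in C$, this oscillation is at most $2\|A_C\|$. By Theorem 4.2, we may take

$$d_w=\frac1n\sum_{v\in U}\big((M+1)\,\mathrm{osc}_w\varphi_v+2M\,\Gamma(v,w)\big).$$

Stability gives $\|d\|_1\le21n^{1/4}$ and $\|d\|_\infty\le21n^{-3/4}$. Apply Lemma 5.1 with $\lambda=n^{1/3}$ and $\eta=n^{-1/12}\le n^{-\theta}$. The exponent is $-n^{1/4}+O(n^{1/6}\log^3n)$. □

These bounds do not deteriorate as $\varepsilon\to0$ with $\tau$ fixed, so they extend to continuous time. Given a model with total rates at most $1$, multiply its rates by $\varepsilon=\tau/\ell$ to obtain an $\varepsilon$-gradual chain. On a finite network, $P^\ell$ converges to the time-$\tau$ transition matrix as $\ell\to\infty$. For large $\ell$, the same estimator therefore satisfies Theorem 5.2 in the continuous-time model, with an arbitrarily small increase in failure probability.

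### 5.2. Epidemic curves and temporal features

*Rewind-curve* returns $\frac1n\sum_{v\in U}(A_v^a\mathbf 1)(X_t)$. Let $c_1=1/(2c_0\log3)$.

**Theorem 5.3.** *Under the assumptions of Theorem 5.2, Rewind-curve estimates the fraction of $U$ in state $a$ at time $t-\ell$ within $9n^{-\theta}$, with probability at least $1-2\exp(-n^{1/4}/2)$. For fixed $\varepsilon$, with probability $1-o(1)$, its error is at most $9\exp(-\sqrt{\log n}/12)$ simultaneously for all states and all lags*

$$\ell\le\min\big(t,\ c_1\varepsilon^{-1}\log\log n\big).$$

*Proof.* Take $\varphi_v\equiv1$ in Theorem 5.2. In the stated range, $\theta\ge1/(12\sqrt{\log n})$. Take a union bound over states and lags. □

The speed and acceleration studied by Sefer and Kingsford are the first and second differences of the SI epidemic curve. After division by $n$, they are recovered with errors at most two and four times this bound.

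### 5.3. Individual states

*Rewind-select* returns a rule $\hat\varphi\in\mathcal F$ that maximizes

$$\mathrm{score}(\varphi)=\frac1n\sum_{v\in U}\sum_a(A_v^a\varphi_v^a)(X_t).$$

The score treats a rule as a black box. It runs the rule on local modifications of the observed snapshot and takes a signed sum of the answers.

**Theorem 5.4.** *Under the assumptions of Theorem 5.2, let $\mathcal F$ consist of at most $\exp(n^{1/5})$ stable rules. With probability at least $1-\exp(-n^{1/4}/4)$, every $\varphi\in\mathcal F$ has $|\mathrm{score}(\varphi)-\mathrm{acc}(\varphi)|\le36n^{-\theta}$, and*

$$\mathrm{acc}(\hat\varphi)\ge\max_{\varphi\in\mathcal F}\mathrm{acc}(\varphi)-72n^{-\theta}.$$

*Proof.* Apply Theorem 5.2 to each rule and each of the at most four states, and take a union bound. Replacing accuracy by score loses at most $36n^{-\theta}$ at $\hat\varphi$, and the same amount at the best rule. □

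For bounded degrees and a fixed radius, define the *view* of a node as the isomorphism type of its rooted neighborhood, labeled by the observed states. The theorem applies to the class of all maps from views to states. The score splits over views, so it can be maximized in polynomial time. The benchmark is then the best such map fitted to the true hidden history.

**Corollary 5.5.** *Consider translation-invariant, nearest-neighbor, $\varepsilon_0$-gradual dynamics on $\mathbb Z^d$. Fix $t\ge\ell$, and let $U$ be a growing box. There is one algorithm whose expected accuracy converges, for every translation-invariant law of $X_0$, to the Bayes accuracy $\mathbb E\max_a\Pr(X_{t-\ell}(0)=a\mid X_t)$.*

*Proof.* Run *Rewind-select* over all translation-invariant deterministic rules of radius $r_n$. Let $r_n\to\infty$ slowly enough that these rules are stable and number at most $\exp(n^{1/5})$. The algorithm reads only nodes within distance $O(\log n)$ of $U$, and influence travels one edge per step. We may therefore apply Theorem 5.4 in a sufficiently large finite box.

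The best expected accuracy at radius $r$ is given by the Bayes formula with $X_t$ restricted to the ball of radius $r$. By martingale convergence, it tends to the Bayes accuracy, which no algorithm exceeds. □

## 6. Limits of Reconstruction

### 6.1. The horizon has order $\log\log n$

**Theorem 6.1.** *For all large $n$ and every $\varepsilon\in[n^{-2},1]$, there are an $\varepsilon$-gradual SI network on $n$ nodes, with degrees $(\log n)^{O(1)}$, and two distributions of $X_0$ such that:*

1. *with probability $1-o(1)$, the initially infected fraction is $o(1)$ under the first distribution and $1-o(1)$ under the second;*
2. *whenever $\varepsilon\ell\ge400\log\log n$, the two laws of $X_\ell$ are within $1/n$ in total variation.*

*The same holds in continuous time, with total rates at most $1$, at times at least $400\log\log n$, with total variation $o(1)$.*

At such lags, every algorithm has an initial state on which it errs by $1/2-o(1)$ in Problem 1(a), with probability at least $1/2-o(1)$. The same is true for Problem 1(b), even when $\mathcal F$ contains only the two constant rules.

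*Proof.* Set

$$m=\lceil\log n\rceil,\qquad N=m^{100},\qquad\gamma=m^{-7},\qquad\nu=m^{-25}.$$

The network consists of $\lfloor n/N\rfloor$ cliques of size $N$, with $p_{uv}=1-e^{-\varepsilon/N}$ inside each clique. The remaining nodes are isolated and susceptible. Total variation cannot increase with time, so it suffices to treat $\ell=\lceil330\,\varepsilon^{-1}\log m\rceil$. Note that $\ell=e^{O(m)}$. All estimates below are uniform in $\varepsilon$.

Consider one clique, with a susceptible set that is uniformly random given its size $Z_t$. From now on, $P$ denotes the transition matrix of $Z_t$. It sends $j$ to $\mathrm{Bin}(j,s(j))$, where $s(j)=e^{-\varepsilon(1-j/N)}$.

With $(j)_r$ denoting the falling factorial, let $u_r(j)=(j)_r/(N)_r$. This is the probability that $r$ given nodes are susceptible, and $Pu_r=u_rs^r$. The function $Pu_r$ is also a convex combination of $u_0,\dots,u_N$. To see this, draw the successful contacts on all edges independently of the states. A set is susceptible after the step exactly when it, and all nodes with a successful contact into it, were susceptible before. This is the usual duality (Harris, 1976).

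Let $\pi_y$ be the law of $\min(Y,N)$, where $Y\sim\mathrm{Poisson}(Ny)$.

*Step 1: one step nearly preserves mixtures of these laws.* Let $y\le1-\gamma/2$. Let $\xi$ be an independent centered Gaussian of variance $2\varepsilon/N$, and put $y'=y\,s(Y)e^\xi$. Let $H$ be any event on which $y'\le1-\gamma/2$. We claim that, for $0\le r\le N$,

$$\big|\pi_yPu_r-\mathbb E[\pi_{y'}u_r;H]\big|=O\big(e^{-m^2}+\Pr(H^c)^{1/2}\big). \tag{10}$$

A Chernoff bound gives $\Pr(Y>(1-\gamma/4)N)\le e^{-\Omega(\gamma^2N)}$. For $r>m^{10}$, both terms in (10) are $O(e^{-m^2})$, since $Pu_r(j)\le u_r(j)\le(j/N)^r$.

For $r\le m^{10}$, we have $\rho_r:=N^r/(N)_r\le2$. Extend $u_r$ and $s$ to all $j\ge0$ by their formulas. The Poisson identity $\mathbb E[(Y)_rg(Y)]=(Ny)^r\,\mathbb Eg(Y+r)$ gives $\mathbb Eu_r(Y)=\rho_ry^r$ and

$$\mathbb E\big[u_r(Y)s(Y)^r\big]=\rho_r\,y^r\,e^{\varepsilon r^2/N}\,\mathbb E\big[s(Y)^r\big]=\rho_r\,\mathbb E\big[(y')^r\big]. \tag{11}$$

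The variables $u_r(Y)$, $u_r(Y)s(Y)^r$ and $(y')^r$ have second moments $O(1)$. This follows from $u_r(Y)\le2e^{r(Y/N-1)}$, from $\mathbb Ee^{2r\xi}\le2$, and from

$$\mathbb Ee^{a(Y/N-1)}\le e^{a^2/N}\le2\qquad(0\le a\le4m^{10}).$$

By Cauchy–Schwarz, truncating $Y$ at $N$ costs $O(e^{-m^2})$, and restricting the right side of (11) to $H$ costs $O(\Pr(H^c)^{1/2})$. In particular,

$$\pi_yu_r=\rho_ry^r+O(e^{-m^2}). \tag{12}$$

On $H$, (12) also applies to $y'$. Together with (11), this proves (10).

*Step 2: the parameter evolves almost deterministically.* Start from $y_0=y\in[0,1-\gamma]$, and iterate $y_{i+1}=y_i\,s(Y_i)e^{\xi_i}$ as in Step 1. Put $\Xi_i=\sum_{j<i}\xi_j$ and $\bar y_i=y_ie^{-\Xi_i}$. Let $H_i$ be the event that

$$|\Xi_j|\le\nu/4\ \ (j\le i)\qquad\text{and}\qquad|Y_j/N-y_j|\le\nu/2\ \ (j<i).$$

On $H_{i+1}$, induction gives

$$\bar y_{i+1}=\bar y_i\exp\big(-\varepsilon(1-\bar y_i)+\zeta_i\big),\qquad|\zeta_i|\le\varepsilon\nu, \tag{13}$$

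together with $\bar y_{i+1}\le\bar y_i\le1-\gamma$ and $y_{i+1}\le1-\gamma/2$. Since $N\nu^2=m^{50}$, Poisson and Gaussian tail bounds give $\Pr(H_\ell^c)\le e^{-2m^2}$.

Let $f(y)=ye^{-\varepsilon(1-y)}$, which is increasing, and let $f^i$ denote its iterates. Both (13) and $f$ multiply the current value $y$ by a factor $\vartheta\le e^{-\varepsilon(1-y)/2}$. Such a step divides the odds $y/(1-y)$ by

$$1+\frac{\vartheta^{-1}-1}{1-y}\ \ge\ 1+\frac\varepsilon2\ \ge\ e^{\varepsilon/3}.$$

So, on $H_\ell$, both $\bar y_i$ and $f^i(y)$ are at most $w_i=\min(1,\gamma^{-1}e^{-\varepsilon i/3})$. Note that $\varepsilon\sum_iw_i\le3\log(1/\gamma)+4$.

For $y>0$, the differences $D_i=|\log\bar y_i-\log f^i(y)|$ satisfy $D_{i+1}\le(1+\varepsilon w_i)D_i+\varepsilon\nu$. Hence, on $H_\ell$,

$$|\log y_\ell-\log f^\ell(y)|\le D:=e^4\gamma^{-3}\varepsilon\ell\nu+\nu=O(m^{-4}\log m). \tag{14}$$

For $y=0$, all iterates vanish. Let $\Lambda=e^Df^\ell(1-\gamma)$. Then $y_\ell\in[0,\Lambda]$ on $H_\ell$, and

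$$m^{-331}\le\Lambda\le2m^{-103}.$$

Now let $y_*=1-1/m$ and $i_*=\lfloor6\varepsilon^{-1}\log m\rfloor$. Since $1-f(y)\le(1+\varepsilon)(1-y)$, we have $f^{i_*}(1-\gamma)\ge y_*$. Also $f(y)\le ye^{-\varepsilon/2}$ for $y\le1/2$. Therefore

$$f^\ell(y_*)\le f^{i_*}\big(f^\ell(1-\gamma)\big)\le2m^{-3}\Lambda. \tag{15}$$

*Step 3: low moments barely separate $y_*$ from $0$.* Let $g_r(y)=\mathbb E[(Z_\ell)_r]/N^r$ when $Z_0\sim\pi_y$. This is a continuous function of $y$.

Each $P^iu_r$ is a convex combination of $u_0,\dots,u_N$. Applying (10) conditionally, followed by Jensen's inequality, shows that consecutive terms of the sequence $\mathbb E[\pi_{y_i}P^{\ell-i}u_r;H_i]$ differ by $O(e^{-m^2})$. Using (12) at the last term gives

$$g_r(y)=\mathbb E[y_\ell^r;H_\ell]+O(e^{-m^2/2})\qquad(0\le r\le m+1). \tag{16}$$

Let $q(x)=\sum_{r\le m}a_rx^r$ have maximum absolute value $1$ on $[0,\Lambda]$, and put $g=\sum_ra_rg_r$. Markov's inequality states that a polynomial of degree at most $m$ bounded by $1$ on an interval of length $\Lambda$ has derivative bounded by $2m^2/\Lambda$ there. Iterating it gives $|a_r|\le(2m^2/\Lambda)^r=e^{O(m\log m)}$. By (16) and (14),

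$$g(y)=q\big(f^\ell(y)\big)+O(m^2D)+o(1)=q\big(f^\ell(y)\big)+o(1),$$

uniformly in $y$ and $q$.

The map $f^\ell$ sends $[0,1-\gamma]$ onto $[0,e^{-D}\Lambda]$. The derivative bound therefore gives $\sup|g|\ge1-o(1)$. By (15), it also gives $|g(y_*)-g(0)|\le4/m+o(1)$. Consequently,

$$|g(y_*)-g(0)|\le o(1)\sup_{[0,1-\gamma]}|g|\qquad\text{for all }g\in\mathrm{span}(g_0,\dots,g_m). \tag{17}$$

*Step 4: the two distributions.* By (17) and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[0,1-\gamma]$, of total variation $o(1)$, with

$$g_r(y_*)-g_r(0)=\int g_r\,d\sigma\qquad(0\le r\le m).$$

Since $g_0=1$, the measures $\delta_{y_*}+\sigma^-$ and $\delta_0+\sigma^+$ have equal mass. Normalize them. Independently in each clique, draw $y$ from the chosen measure, and then draw $Z_0\sim\pi_y$. The expected infected fractions are $o(1)$ and $1-o(1)$, which proves statement 1.

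Under the two distributions, $Z_\ell$ has the same first $m$ factorial moments. For $j\le m$, the Bonferroni inequality reads

$$\Big|\mathbf 1[Z=j]-\sum_{r=j}^m(-1)^{r-j}\binom rj\binom Zr\Big|\le\binom{m+1}j\binom Z{m+1}.$$

Also $\mathbf 1[Z>m]\le\binom Z{m+1}$. By (16), under either distribution,

$$\mathbb E\binom{Z_\ell}{m+1}\le(N\Lambda)^{m+1}+N^{m+1}\,O(e^{-m^2/2})\le m^{-m}.$$

The two laws of $Z_\ell$ thus differ by at most $2^{m+2}m^{-m}\le n^{-2}$. Given $Z_\ell$, the susceptible set is uniformly random under both. Summing over the cliques proves statement 2.

For continuous time, give each directed clique edge a Poisson contact process of rate $1/N$, and use the distributions constructed for $\varepsilon=n^{-2}$. Up to time $\varepsilon\ell$, the continuous and discrete processes agree at multiples of $\varepsilon$, unless some clique has two contacts within one step. This has probability at most $(n/N)\,\ell\,(\varepsilon N)^2=o(1)$. □

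### 6.2. Coarse steps can erase the past at once

**Theorem 6.2.** *Fix $p\in(1/2,1)$. For large $n$, there are an SI network of disjoint directed paths with transmission probability $p$, a set $U$ of $n$ nodes, and two distributions of $X_0$ with the following properties. The two laws of $X_1$ are within $1/n$ in total variation. With probability $1-o(1)$, the initially infected fraction of $U$ is $0$ under the first and $(2p-1)/p+o(1)$ under the second.*

*Proof.* Consider the path $1\leftarrow2\leftarrow3\leftarrow\cdots$. Let state $j\ge0$ mean that exactly the nodes $1,\dots,j$ are susceptible. State $j\ge1$ moves to $j-1$ with probability $p$, and otherwise stays.

Put $\rho=(1-p)/p<1$. Define $\sigma(0)=-p$, and $\sigma(j)=(-\rho)^{j-1}$ for $j\ge1$. Then

$$\sigma(0)+p\,\sigma(1)=0,\qquad(1-p)\,\sigma(j)+p\,\sigma(j+1)=0\quad(j\ge1).$$

So the positive and negative parts of $\sigma$ have the same image after one step. Each has mass $1/(1-\rho^2)=p^2/(2p-1)$. After normalization, node $1$ is infected with probability $0$ under the first and $(2p-1)/p$ under the second.

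Condition both distributions on $j\le h$, so that $h+1$ nodes suffice. This changes each by $O_p(\rho^h)$. Take $n$ independent copies, with $h$ a large enough multiple of $\log n$, and let $U$ consist of the copies of node $1$. □

This network is $p$-gradual, so the constant $\varepsilon_0$ in Theorem 5.3 cannot exceed $1/2$.

## 7. Conclusions

For known, gradual SEIRS dynamics, history reconstruction needs no model of how the diffusion began. One snapshot determines the past epidemic curve and the true accuracy of any stable reconstruction rule. It does so for a time of order $\log\log n$, and in the worst case no longer.

The results are asymptotic. The constants, including $\varepsilon_0$, are not optimized and are far from practical values. The unit of time is set by the node with the largest total rate, so hubs shorten the guaranteed horizon. Two questions remain open: the largest admissible $\varepsilon_0$, and whether networks of bounded degree allow a longer horizon than the networks of Theorem 6.1.
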